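# The Efficiency of Composite Quantile Estimation in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of covariates, an optimally weighted combination of regression quantiles comes arbitrarily close to the information bound. We show that this fails when the dimension is proportional to the sample size. For Gaussian designs and every error density with finite variance, such combinations stay bounded away from equality in the information inequality, uniformly over the number of quantiles and over all real weights. Their relative efficiency can be arbitrarily small. Combining the objective functions instead is efficient only under a log-concavity condition. Efficiency is restored when the two compositions are used together, by regressing convex estimators on a model-independent parameter and keeping the intercept. A data-driven double composite uses neither the error law nor the design covariance, and is asymptotically minimax for a class of laws that includes the Student and Cauchy distributions.

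## 1. INTRODUCTION

There are two standard ways to pool information across quantile levels. One combines the objective functions (Koenker 1984; Zou and Yuan 2008; Bradic, Fan and Wang 2011). The other combines the estimators (Portnoy and Koenker 1989; Zhao and Xiao 2014). For fixed dimension $p$, their optimal variance formulas agree (Koenker 2005, Theorem 5.2). For regular error densities, the common value tends to the inverse Fisher information as the grid of levels is refined.

Lin, Li, Wang and Zhu (2013) placed the second approach in a general framework, asymptotic composite regression (ACR). Initial estimators are regressed on a model-independent parameter, and the fitted intercept is the new estimator. Their aim was to learn how much composition can gain.

This theory rests on the Bahadur representation, which fails when $p/n\to\kappa\in(0,1)$. In that regime the risk of a single convex M-estimator is known (El Karoui et al. 2013; Donoho and Montanari 2016; Thrampoulidis, Abbasi and Hassibi 2018; Bellec and Koriyama 2023). So is the risk of a given ensemble with differentiable losses (Koriyama et al. 2024). Zhou, Claeskens and Bradic (2020) asked whether the two kinds of composition remain equivalent. For $\ell_1$-penalized estimators they derived risk formulas and compared the methods by simulation. These formulas do not determine the best risk over all levels and weights.

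We study that question for unpenalized regression. The benchmark is the root $s_*$ of $sI(s)=\kappa$, where $I(s)$ is the Fisher information of the error after adding independent $N(0,s)$ noise. When the root is unique, the findings are as follows.

1. (*Composition of estimators*) For every error density with finite variance, the best risk of linear combinations of regression quantiles is strictly larger than $s_*$. Under normal errors they cannot approach least squares.

2. (*Composition of objective functions*) The best risk of weighted sums of check losses equals $s_*$ exactly when the smoothed error density is log-concave. The classical equivalence therefore fails for every log-concave law and every $\kappa\in(0,1)$.

3. (*Double composition*) Linear combinations of composite quantile estimators approach $s_*$ for every error density, with no moment condition. They can be selected from the data, and $s_*$ is the minimax risk when the Fisher information is finite.

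The first and third findings are the main results. The second is a short complement to earlier work. Bean et al. (2013) found the optimal loss for log-concave errors, and Celentano and Montanari (2022) and Tan, Yang and Rush (2026) obtained the analogous criterion for convex penalties. The equation for $s_*$ is also familiar: it is the flat-prior fixed point of Bayes-optimal message passing for a known error law (see Barbier et al. 2019).

Section 2 gives a replacement for the Bahadur representation. Section 3 defines the estimators, and Section 4 states their properties. Section 5 shows how large the loss of efficiency can be. Proofs are in the Appendix.

## 2. ASYMPTOTIC REPRESENTATION AND MOTIVATING EXAMPLES

We observe $Y_i=x_i^T\beta+\varepsilon_i$, $i=1,\dots,n$. The following condition is assumed throughout.

**(C1)** The $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. The errors are i.i.d. with a density $f$ and are independent of the $x_i$. Moreover $p/n\to\kappa\in(0,1)$.

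Put $R(\tilde\beta)=(\tilde\beta-\beta)^T\Sigma(\tilde\beta-\beta)$. The *risk* of an estimator is the limit of $R$ in probability. We write $Z$ for a standard normal variable independent of $\varepsilon\sim f$, and $P_s\psi(x)=E\psi(x+\sqrt sZ)$.

Fix a probability space generated by $\varepsilon$ and an independent sequence of i.i.d. standard normal variables. Its $L^2$ space, with norm $\|\cdot\|$, is separable. Hence there is a linear map $W$ from $L^2$ into the closed span of those normal variables such that
$$E(Wu)(Wv)=\kappa\,Euv .$$
The variables $Wu$ are jointly Gaussian and independent of $\varepsilon$.

For a convex Lipschitz loss $\rho$, let $\hat\beta_\rho$ be any minimizer of $\sum_i\rho(Y_i-c-x_i^T\beta)$. The intercept $c$ is either fitted or fixed at zero. Call $\rho$ *calibrated* if there are $s,\lambda>0$ and $b$ such that
$$\psi(x)=\kappa^{-1}\{x-b-\operatorname{prox}_{\lambda\rho}(x-b)\}$$
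satisfies
$$E\psi'(\varepsilon+\sqrt sZ)=1,\qquad \kappa E\psi^2(\varepsilon+\sqrt sZ)=s. \tag{2.1}$$
Here $\operatorname{prox}_{\lambda\rho}(x)=\arg\min_y\{\lambda\rho(y)+(x-y)^2/2\}$. With a fitted intercept we also require $E\psi(\varepsilon+\sqrt sZ)=0$, and otherwise we require $b=0$. Note that $\psi$ is bounded and $0\le\kappa\psi'\le1$.

**Proposition 2.1.** *To each calibrated loss there corresponds $u_\rho\in L^2$ with*
$$u_\rho=\psi(\varepsilon+Wu_\rho),\qquad \kappa\|u_\rho\|^2=s, \tag{2.2}$$
*such that the following hold.*

(1) *For any two calibrated losses, $(\hat\beta_\rho-\beta)^T\Sigma(\hat\beta_{\tilde\rho}-\beta)\to\kappa Eu_\rho u_{\tilde\rho}$ in probability.*

(2) *Let $\delta>0$. If $\tilde\rho$ is any convex loss such that $\tilde\rho-\rho$ has a small enough Lipschitz constant, then $|\Sigma^{1/2}(\hat\beta_{\tilde\rho}-\hat\beta_\rho)|\le\delta$ with probability tending to one.*

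Thus $u_\rho$ replaces the influence function. The new feature is that it reappears inside its own argument.

*Example 1 (Regression quantiles).* Let $\hat\beta_\tau$ be the slope estimator for $\rho_\tau(x)=\tau x_++(1-\tau)x_-$, with a fitted intercept. If $E\varepsilon^2<\infty$, this loss is calibrated (Lemma A.2). Writing $[x]_A^B$ for the projection of $x$ onto $[A,B]$, we have
$$\kappa\psi_\tau(x)=[x]_{A_\tau}^{B_\tau}-b_\tau,\qquad A_\tau=b_\tau-(1-\tau)\lambda_\tau,\quad B_\tau=b_\tau+\tau\lambda_\tau .$$
For $r=\varepsilon+\sqrt{s_\tau}Z$, the calibration equations become
$$P(A_\tau<r<B_\tau)=\kappa,\qquad E[r]_{A_\tau}^{B_\tau}=b_\tau,\qquad \operatorname{Var}[r]_{A_\tau}^{B_\tau}=\kappa s_\tau. \tag{2.3}$$
We denote the variable in (2.2) by $u_\tau$. $\square$

*Example 2 (Composite check losses).* These are the finite sums $\rho(x)=\sum_jv_j\rho_{\tau_j}(x-c_j)$ with $v_j>0$ and a unique minimizer. The knots $c_j$ are fixed, as in Zhou et al. (2020), and no intercept is fitted. Bellec and Koriyama (2023, Theorem 2.1) prove that, for errors without atoms, every convex Lipschitz loss with a unique minimizer admits a solution of (2.1). So these losses are calibrated. $\square$

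*Example 3 (Losses with a prescribed score).* Let $\psi$ be smooth and bounded, with $\psi'>0$, $\kappa\sup\psi'<1$, and limits of opposite signs at $\pm\infty$. Suppose it satisfies (2.1). Then
$$\rho'(x-\kappa\psi(x))=\kappa\psi(x)$$
defines a smooth calibrated loss with $\lambda=1$ and $b=0$. Its derivative is a uniform limit of increasing step functions. By Proposition 2.1(2), $\hat\beta_\rho$ is approximated arbitrarily well by estimators from Example 2 with rational parameters. $\square$

## 3. COMPOSITE ESTIMATION

### 3.1 The Efficiency Bound

Let $f_s$ be the density of $\varepsilon+\sqrt sZ$. Put $\ell_s=-f_s'/f_s$ and $I(s)=\int\ell_s^2f_s$. The continuous function
$$sI(s)=E\{E(Z\mid\varepsilon+\sqrt sZ)^2\}$$
is the Fisher information of $Z+\varepsilon/\sqrt s$. It tends to $1$ as $s\to\infty$. It tends to $0$ as $s\to0$, by the $L^1$ continuity of translations of $f$. We define $s_*$ as the largest root of
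$$sI(s)=\kappa. \tag{3.1}$$
For $N(0,\sigma^2)$ errors, $s_*=\kappa\sigma^2/(1-\kappa)$ is the risk of least squares. Some statements use the following condition.

**(C2)** Equation (3.1) has only one root.

This holds for every $\kappa$ in two large classes.

First, let $f$ be log-concave. Then $0\le\ell_s'<1/s$, and the identity $I'(s)=-\int(\ell_s')^2f_s$ (McKean 1966) gives $\{sI(s)\}'=\int\ell_s'(1-s\ell_s')f_s>0$.

Second, let $f$ be self-decomposable, as are the Student and stable laws (Steutel and van Harn 2004). For $s<s'$, the variable $\varepsilon/\sqrt s$ has the law of $\varepsilon/\sqrt{s'}$ plus an independent nondegenerate term. Adding that term strictly lowers the Fisher information of $Z+\varepsilon/\sqrt{s'}$, because equality would force its score to be periodic.

### 3.2 Three Composite Estimators

A *composite of regression quantiles* is $\sum_{k=1}^mw_k\hat\beta_{\tau_k}$, with real weights summing to one. The quantile ACR estimator of Lin et al. (2013) adds a term that is negligible for fixed $p$, and we omit that term. By Proposition 2.1 the risk is ${\bf w}^TK{\bf w}$, where $K_{kl}=\kappa Eu_{\tau_k}u_{\tau_l}$. For invertible $K$ the optimal weights give $({\bf 1}^TK^{-1}{\bf 1})^{-1}$. Define
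$$s_L=\inf\{{\bf w}^TK{\bf w}:\ m\ge1,\ \tau_1,\dots,\tau_m\in(0,1),\ {\bf 1}^T{\bf w}=1\}.$$
The levels are not trimmed, and the weights are not restricted in sign or size.

A *composite objective estimator* is an estimator from Example 2. Let $s_C$ be the infimum of their risks.

A *double composite* is a finite linear combination of composite objective estimators, with weights summing to one.

### 3.3 Selection from the Data

Enumerate the double composites with rational parameters. Set aside $N=\lfloor\sqrt n\rfloor$ pairs of observations, and fit the first $n$ candidates to the remaining data. Let $\tilde\beta_{\rm ad}$ be the candidate that maximizes
$$\frac1N\sum_{i=1}^N\exp\{-(e_{2i-1}-e_{2i})^2\}, \tag{3.2}$$
where the $e_i$ are its residuals on the reserved pairs. This rule uses neither $f$ nor $\Sigma$.

## 4. THEORETICAL PROPERTIES AND OPTIMAL WEIGHTS

**Theorem 4.1.** *If $E\varepsilon^2<\infty$, then $s_L>0$ and $s_LI(s_L)>\kappa$. In particular, under (C2),*
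$$s_L>s_* .$$

**Remark 4.1.** The inequality concerns the infimum, so refining the grid cannot close the gap. The obstruction is the feedback in (2.2). A large positive residual saturates the scores of all lower quantiles. The proof deduces that an efficient combination would have to be obtainable from the upper quantiles alone. Those are saturated by a large negative residual, which gives a contradiction. The deduction uses the injectivity of $W$, and so has no counterpart at $\kappa=0$.

**Theorem 4.2.** *Under (C2), $s_C\ge s_*$. Equality holds if and only if $f_{s_*}$ is log-concave.*

**Remark 4.2.** For every log-concave error density we obtain $s_C=s_*<s_L$. This includes the exponential errors in the first experiment of Lin et al. (2013). For Student errors with more than two degrees of freedom, both $s_L$ and $s_C$ exceed $s_*$, since a density with polynomial tails is not log-concave.

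The next theorem shows that regression on a suitable model-independent parameter overcomes both obstructions.

**Theorem 4.3.** *For every $\delta>0$ there are $\eta>0$, $C<\infty$, $\vartheta\in(0,1)$ and smooth convex Lipschitz losses $\rho^{(t)}$, $t\in[1,1+\eta]$, with the following property. For any distinct $t_1,\dots,t_m$ in this interval, regress $\hat\beta_{\rho^{(t_k)}}$ on $1,t_k,\dots,t_k^{m-1}$. The intercept*
$$\tilde\beta=\sum_{k=1}^m\Big(\prod_{l\ne k}\frac{t_l}{t_l-t_k}\Big)\hat\beta_{\rho^{(t_k)}} \tag{4.1}$$
*has risk at most $s_*+\delta+C\vartheta^m$. Consequently, the infimum of the risks of double composites with rational parameters is at most $s_*$.*

**Remark 4.3.** Formula (4.1) is a Richardson extrapolation; see Bach (2021) for its use with regularization parameters. Here the representation (2.2) continues analytically in $t$ beyond the range where the loss is convex. At $t=0$ it is nearly efficient. The estimator recovers this value while solving only convex problems.

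**Theorem 4.4.** *Let $\delta>0$.*

(1) *We have $\sup_{\beta,\Sigma}P\{R(\tilde\beta_{\rm ad})>s_*+\delta\}\to0$.*

(2) *Suppose that (C2) holds and that $f$ is absolutely continuous with finite Fisher information. Then every sequence of estimators $\tilde\beta$, even one that uses $f$ and $\Sigma$, satisfies $\inf_\beta P_\beta\{R(\tilde\beta)\le s_*-\delta\}\to0$.*

**Remark 4.4.**

(a) *Adaptation.* This is a proportional-dimension counterpart of adaptive estimation in the sense of Bickel (1982). It covers Cauchy and all other Student errors. Part (2) is close to the Bayes risk formulas of Barbier et al. (2019); our proof is direct and needs no moments.

(b) *Limitations.* The weights in (4.1) grow at least exponentially in $m$, and no finite-sample performance is claimed. In the definition of $s_L$, the limit in $n$ is taken before the grid is refined. We have not proved Theorem 4.1 for errors with infinite variance.

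## 5. THE SIZE OF THE LOSS

The proof of Theorem 4.1 gives no numerical value for the gap. Contaminated normal errors show that the ratio $s_L/s_*$ has no upper bound.

**Theorem 5.1.** *Let $\pi>0$ be small enough, and put $\kappa=1-\pi\log(1/\pi)$. Let the errors have law*
$$(1-\pi)N(0,\eta)+\pi N(0,1+\eta).$$
*There are $c,C>0$ such that $s_L\ge c$ and $s_*\le C\eta$ for all small $\eta>0$.*

As the clean errors shrink, the attainable risk of double composites tends to zero by Theorem 4.3. The risk of every combination of regression quantiles stays above a constant. For fixed $p$, such combinations approach full efficiency at each $\eta$.

## APPENDIX: PROOFS

### A.1 The Representation

We use Wick powers $:\!V^k\!:$ of centered Gaussian variables, which may be complex (Janson 1997, Chapter 3). The map $V\mapsto{:\!V^k\!:}$ is a continuous homogeneous polynomial. Different degrees are orthogonal, and the inner product of $:\!V^k\!:$ and $:\!U^k\!:$ is $k!(EV\bar U)^k$. Extend $W$ complex-linearly.

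Let $\psi$ be bounded and possibly complex, and let $s>0$. Put $g=P_s\psi$ and $a_k=E|g^{(k)}(\varepsilon)|^2/k!$. For $|q|\le s$ and $\kappa\|u\|^2\le s$, define
$$F(q)=\kappa\sum_{k\ge0}a_kq^k,\qquad Tu=\sum_{k\ge0}\frac{g^{(k)}(\varepsilon)}{k!}:\!(Wu)^k\!: .$$
For real $u$ with $\kappa\|u\|^2=q$, the second series is the Hermite expansion of $P_{s-q}\psi(\varepsilon+Wu)$. Hence
$$F(q)=\kappa E|P_{s-q}\psi(\varepsilon+\sqrt qZ)|^2\quad(0\le q\le s),\qquad \kappa\langle Tu,Tv\rangle=F(\kappa\langle u,v\rangle). \tag{A.1}$$

**Lemma A.1.** *Suppose $F(q)\le q$ for some $q\in(0,s]$. Then $u_j=T^j0$ converges to a fixed point $u$ of $T$, and $s'=\kappa\|u\|^2$ is the least nonnegative fixed point of $F$. For real $\psi$, we have $u=P_{s-s'}\psi(\varepsilon+Wu)$.*

*Proof.* The iterates $s_j=F^j(0)$ increase to $s'\le q$. For $j\le l$, (A.1) gives $\kappa\langle u_j,u_l\rangle=s_j$. Thus $\kappa\|u_l-u_j\|^2=s_l-s_j$, and the sequence is Cauchy. Formula (A.1) also shows that $T$ is continuous. $\square$

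The limit $u$ depends on $(\psi,s)$ only through $g$.

**Proof of Proposition 2.1.** By equivariance take $\Sigma=I$ and $\beta=0$. Let $X$ be the design matrix.

*Step 1: the fixed point.* By (2.1), $F(s)=s$ and $F'(s)=\kappa E(\psi')^2\le E\psi'=1$. The function $g$ is bounded, analytic and nonconstant, so $a_2>0$. Thus $F$ is strictly convex on $[0,s]$, and $s$ is its least fixed point. Lemma A.1 gives $u=u_\rho$ satisfying (2.2).

*Step 2: approximate minimizers.* Put
$$Q_n(h,c)=\frac1n\sum_i\{\rho(\varepsilon_i-c-x_i^Th)-\rho(\varepsilon_i)\},\qquad Q_*=E\{\rho(\varepsilon-b+Wu-\kappa u)-\rho(\varepsilon)\}.$$
Let $\psi_j=P_{s-s_j}\psi$. Starting from $h^0=0$ and $v^0=0$, define
$$z^j=-Xh^j+\kappa v^j,\qquad v_i^{j+1}=\psi_j(\varepsilon_i+z_i^j),\qquad h^{j+1}=h^j+X^Tv^{j+1}/n.$$
Since $E\psi_j'(\varepsilon+\sqrt{s_j}Z)=1$, this is an approximate message passing recursion of the form used by Donoho and Montanari (2016).

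We apply state evolution (Bayati and Montanari 2011), in its form for several recursions run on the same matrix (Javanmard and Montanari 2013; Gerbelot and Berthier 2023). We condition on the errors. They enter only through bounded, uniformly Lipschitz maps, so no moments are needed. For fixed $j$, the theorem says that empirical averages of Lipschitz functions of $(z_i^1,\dots,z_i^j)$ behave as if these vectors were independent copies of $(Wu_1,\dots,Wu_j)$. It also gives, for two losses,
$$(h^j)^T\tilde h^j\to\kappa Eu_j\tilde u_j\quad\text{in probability}. \tag{A.2}$$
Letting $n\to\infty$ and then $j\to\infty$, we obtain $|h^j|\to\alpha_0:=\sqrt s$ and $Q_n(h^j,b)\to Q_*$.

*Step 3: a lower bound.* Let $\rho^*$ be the convex conjugate of $\rho$. For $U=U(\varepsilon,Z)$ with values in its domain, set
$$J(\alpha,c,U)=E\{U(\varepsilon-c+\alpha Z)-\rho^*(U)-\rho(\varepsilon)\}-\alpha\sqrt\kappa\|U\|,\qquad M(\alpha,c)=\sup_UJ(\alpha,c,U).$$
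We use Gordon's inequality (Thrampoulidis, Oymak and Hassibi 2015). For compact ranges of $h$ and $v$, continuous $\varphi$, and independent standard normal vectors $G,G'$, it states that
$$P\big[\min_h\max_v\{v^TXh+\varphi(v)\}<y\big]\le2P\big[\min_h\max_v\{|h|G^Tv+|v|G'^Th+\varphi(v)\}\le y\big].$$
Write $\rho$ through $\rho^*$, and restrict each $v_i$ to a sufficiently large sublevel set of $\rho^*$. On the right, choose $v_i=U(\varepsilon_i,G_i)$. The law of large numbers gives
$$\min_{|h|=\alpha}Q_n(h,c)\ge M(\alpha,c)-o_p(1). \tag{A.3}$$

Let $U_0=\kappa\psi(\varepsilon+\alpha_0Z)/\lambda$. Calibration gives $\lambda\|U_0\|=\alpha_0\sqrt\kappa$ and $EU_0Z=\sqrt\kappa\|U_0\|$. It also gives $EU_0=0$ when $c$ is free. Thus $J(\alpha,c,U_0)$ does not depend on $(\alpha,c)$, and Fenchel's equality at $(\alpha_0,b)$ shows that it equals $Q_*$.

Suppose $M(\alpha,c)=Q_*$. Then $U_0$ is a maximizer, so almost surely
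$$\varepsilon-c+\alpha(Z-\lambda U_0/\alpha_0)\in\partial\rho^*(U_0).$$
The same inclusion holds at $(\alpha_0,b)$ by the definition of the proximal map.

The event $\{\psi'(\varepsilon+\alpha_0Z)>0\}$ has positive probability. On it, $\partial\rho^*(U_0)$ is a singleton and $U_0$ determines $\varepsilon+\alpha_0Z$. Therefore $(\alpha-\alpha_0)(Z-\lambda U_0/\alpha_0)=c-b$ there. If $\alpha\ne\alpha_0$, then $Z$ determines $\varepsilon$ on this event, which contradicts (C1). Hence $M>Q_*$ except at $(\alpha_0,b)$.

*Step 4: convexity.* Take a circle of small radius $\delta$ around $(\alpha_0,b)$, or the two points $\alpha_0\pm\delta$ if there is no intercept. On it, $M\ge Q_*+3\gamma$ for some $\gamma>0$. The remaining statements hold with probability tending to one.

The function $Q_n$ has a bounded Lipschitz constant. By a finite net and (A.3), $Q_n\ge Q_*+2\gamma$ whenever $(|h|,c)$ lies on the circle. The convex set $\mathcal S=\{Q_n\le Q_*+\gamma\}$ contains $(h^j,b)$ for large $j$, and it cannot cross the circle. So $\big||h|-\alpha_0\big|<\delta$ throughout $\mathcal S$.

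Apply the parallelogram law to two points of $\mathcal S$ and their midpoint. It shows that their $h$-components differ by at most $4\sqrt{\alpha_0\delta}$. All minimizers lie in $\mathcal S$, so (A.2) proves (1).

For (2), the perturbed objective differs from $Q_n$ by less than $\gamma/4$ on $\mathcal S$. For large $j$ it is then smaller at $(h^j,b)$ than anywhere on the boundary of $\mathcal S$. By convexity its minimizers also lie in $\mathcal S$. $\square$

**Lemma A.2.** *If $E\varepsilon^2<\infty$, then $\rho_\tau$ with a fitted intercept is calibrated.*

*Proof.* Use $J$ and $M$ as above. Now $U$ takes values in $[\tau-1,\tau]$, where $\rho^*=0$.

Take $U$ to be a small multiple of a truncation of $(\alpha Z-c)/(\alpha^2+c^2)^{1/2}$. Since $\kappa<1$, this shows that $M\to\infty$ as $\alpha^2+c^2\to\infty$. So $M$ has a minimizer $(\alpha_0,b)$ on $[0,\infty)\times\mathbb R$.

Let $V=\sqrt\kappa\,\rho_\tau'(\varepsilon-b)/\|\rho_\tau'(\varepsilon-b)\|$. By Cauchy–Schwarz,
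$$M(\alpha,b)\le E\{\rho_\tau(\varepsilon-b+\alpha(Z-V))-\rho_\tau(\varepsilon)\}.$$
Equality holds at $\alpha=0$, where the right side has a negative derivative. Hence $\alpha_0>0$.

The set of admissible $U$ is convex and weakly compact. The minimax theorem, applied on a large rectangle of $(\alpha,c)$, gives a saddle point $(\alpha_0,b,U_0)$. Since $(\alpha_0,b)$ is interior, $EU_0=0$ and $EU_0Z=\sqrt\kappa\|U_0\|$.

We have $U_0\ne0$, because a small multiple of a truncation of $\varepsilon-b+\alpha_0Z$ does better than zero. Optimality of $U_0$ then gives
$$U_0=[(\varepsilon-b+\alpha_0Z)/\lambda]_{\tau-1}^{\tau},\qquad \lambda=\alpha_0\sqrt\kappa/\|U_0\|.$$
Gaussian integration by parts yields (2.3) with $s_\tau=\alpha_0^2$. $\square$

### A.2 Combinations of Regression Quantiles

**Lemma A.3.** *Suppose $E\varepsilon^2<\infty$.*

(1) *The $s_\tau$ lie in a compact subset of $(0,\infty)$. Also $\sup_{\tau\le1/2}B_\tau<\infty$ and $\inf_{\tau\ge1/2}A_\tau>-\infty$.*

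(2) *The covering numbers of $\{u_\tau:0<\tau<1\}$ in $L^2$ grow at most polynomially. Hence $\sup_\tau|Wu_\tau|<\infty$ almost surely, over any countable set of levels.*

*Proof.* (1) Since $\int\psi_\tau\ell_{s_\tau}f_{s_\tau}=1$, Cauchy–Schwarz gives $s_\tau I(s_\tau)\ge\kappa$. So $s_\tau$ is bounded away from zero.

Suppose $s_\tau\to\infty$ along a sequence. Rescale (2.3) by $\sqrt{s_\tau}$ and pass to a subsequence. This gives extended real numbers $A,B$ with
$$\operatorname{Var}[Z]_A^B=\kappa=P(A<Z<B).$$
That is impossible, because the Gaussian Poincaré inequality is strict for nonaffine functions.

The laws of $\varepsilon+\sqrt{s_\tau}Z$ are therefore tight. By (2.3), $A_\tau$ is bounded above, $B_\tau$ is bounded below, and $b_\tau$ is bounded. For $\tau\le1/2$ we have $B_\tau-b_\tau\le b_\tau-A_\tau$. So $B_\tau\to\infty$ would force $A_\tau\to-\infty$, contradicting $\kappa<1$. The last bound follows by symmetry.

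(2) Consider two levels, and mark the quantities of the second by tildes. Write $Wu=\sqrt sZ_1$ and $W\tilde u=\sqrt{\tilde s}Z_2$. Put $q=sEZ_1Z_2$ and $d_0^2=2(s-q)$.

For a regression quantile, $\kappa\psi'\in\{0,1\}$ almost everywhere, so $F'(s)=1$. Also $x^k-1-k(x-1)\ge0$ on $[-1,1]$. Keeping only the term $k=2$ gives
$$F(q)-q=F(q)-F(s)-F'(s)(q-s)\ge\kappa a_2(s-q)^2.$$
Here $\kappa g''(x)=\phi_s(x-A)-\phi_s(x-B)$, where $\phi_s$ is the $N(0,s)$ density. Thus $a_2$ is continuous and positive on the compact closure of the triples $(A_\tau,B_\tau,s_\tau)$, with infinite endpoints allowed. So there is $c>0$, independent of the levels, with
$$\sqrt\kappa\,\|\psi(\varepsilon+\sqrt sZ_1)-\psi(\varepsilon+\sqrt sZ_2)\|=\{2s-2F(q)\}^{1/2}\le d_0-cd_0^3 .$$

Let $d=\sqrt\kappa\|u-\tilde u\|=\|Wu-W\tilde u\|$. Then $|d-d_0|\le|\sqrt s-\sqrt{\tilde s}|$. Combining this with (2.2) and the triangle inequality gives
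$$cd_0^3\le\Delta:=|\sqrt s-\sqrt{\tilde s}|+\sqrt\kappa\,\|\psi(\varepsilon+\sqrt sZ)-\tilde\psi(\varepsilon+\sqrt{\tilde s}Z)\|.$$
Hence $d\le C\Delta^{1/3}$.

It remains to cover the levels in the distance $\Delta$. Place $\sqrt s$ on a $\delta$-grid, and write $[r]_A^B=r+(A-r)_+-(r-B)_+$. For $A\le\tilde A$,
$$\|(\tilde A-r)_+-(A-r)_+\|^2\le E(\tilde A-r)_+^2-E(A-r)_+^2 .$$
The right side is the increment of a bounded monotone function. So $O(\delta^{-2})$ values of $A$ suffice at each grid point, and likewise for $B$. Centering does not increase $L^2$ distances. The covering numbers are therefore polynomial, and Dudley's entropy bound completes the proof. $\square$

**Proof of Theorem 4.1.**

*Step 1: the information inequality.* Take any nonempty set of levels. Let $\bar u$ be the element of least norm in the closed affine hull of the corresponding $u_\tau$. Put
$$\bar s=\kappa\|\bar u\|^2,\qquad \bar r=\varepsilon+W\bar u,\qquad D_\tau=W(u_\tau-\bar u).$$
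Since $u_\tau-\bar u\perp\bar u$, the Gaussian process $D$ is independent of $(\varepsilon,W\bar u)$. By (2.2),
$$u_\tau=\psi_\tau(\bar r+D_\tau). \tag{A.4}$$

Suppose $\bar s>0$. Integration by parts in $\bar r$ gives $Eu_\tau\ell_{\bar s}(\bar r)=E\psi_\tau'(\bar r+D_\tau)=1$. Hence $E\bar u\,\ell_{\bar s}(\bar r)=1$. By Cauchy–Schwarz, $\bar sI(\bar s)\ge\kappa$, with equality only if
$$\bar u=\ell_{\bar s}(\bar r)/I(\bar s). \tag{A.5}$$

For a finite set of levels, $\bar s$ is indeed positive. Otherwise $E(\bar u\mid\varepsilon)=\sum_kw_kg_k(\varepsilon)=0$ almost surely, where $g_k=P_{s_{\tau_k}}\psi_{\tau_k}$. The analytic function $\sum_kw_kg_k$ would then vanish identically, whereas $\sum_kw_kEg_k'(\varepsilon)=1$.

So every finite set has $\bar s$ at least as large as the smallest root of (3.1). Taking all levels gives $\bar s=s_L>0$ and $s_LI(s_L)\ge\kappa$.

*Step 2: equality would make the score periodic.* Assume (A.5) for the set of all levels, and write $\ell=\ell_{s_L}$. Choose finite affine combinations of the $u_\tau$ that converge to $\bar u$ almost surely. Let $\mathcal T$ be the countable set of levels they use, together with $1/2$. By (A.4), these combinations are functions $V_j(\bar r,D)$.

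By Lemma A.3, some event $E_0=\{\sup_{\mathcal T}|D_\tau|\le M_0\}$ has positive probability. It is independent of $\bar r$, which has a positive density on $\mathbb R$. Let $\mathcal A$ be the closed affine hull of $\{u_\tau-\bar u:\tau\in\mathcal T,\ \tau\ge1/2\}$. There are two cases.

*Case 1: $0\in\mathcal A$.* Then $\bar u$ is an $L^2$ limit of affine combinations of the $u_\tau$ with $\tau\ge1/2$. Each of these variables is constant on the event
$$E_0\cap\Big\{\bar r<\inf_{\tau\ge1/2}A_\tau-M_0\Big\}.$$
So $\bar u$ is constant there. By (A.5), $\ell$ is constant on a half-line.

*Case 2: $0\notin\mathcal A$.* Let $v$ be the element of least norm in $\mathcal A$, and put
$$h_\tau=\frac{\langle u_\tau-\bar u,v\rangle}{\|v\|^2}=\frac{\operatorname{Cov}(D_\tau,Wv)}{\kappa\|v\|^2}.$$
Then $h$ is bounded, equals one for $\tau\ge1/2$, and belongs to the Cameron–Martin space of $D$. Hence $(\bar r+1,D-h)$ and $(\bar r,D)$ have equivalent laws. Almost surely, therefore,
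$$V_j(\bar r,D)\to\ell(\bar r)/I(s_L),\qquad V_j(\bar r+1,D-h)\to\ell(\bar r+1)/I(s_L).$$
For $\tau\ge1/2$, the shift leaves the argument in (A.4) unchanged. For $\tau<1/2$, both arguments exceed $B_\tau$ on the event
$$E_0\cap\Big\{\bar r>\sup_{\tau\le1/2}B_\tau+M_0+\sup_\tau|1-h_\tau|\Big\}.$$
On this event the two sequences coincide. Thus $\ell(x+1)=\ell(x)$ on a half-line.

In both cases the real-analytic function $\ell$ has period one on $\mathbb R$. Then $f_{s_L}(x+1)/f_{s_L}(x)$ is constant, which is impossible for a probability density. So (A.5) fails. $\square$

**Proof of Theorem 5.1.** Put $\delta=1-\kappa$. Let $\xi$ be zero with probability $1-\pi$ and standard normal otherwise. The error is $\xi$ plus independent $N(0,\eta)$ noise.

*The bound on $s_*$.* Let $m(s)$ be the minimum mean squared error for estimating $\xi$ from $Y=\xi+\sqrt sZ$. Use the estimator $Y1\{|Y|>t\sqrt s\}$ with $t^2=2.5\log(1/\pi)$.

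Given $\xi\ne0$, the variable $Y$ is centered normal and $E(\xi^2\mid Y)\le Y^2+s$. A symmetric unimodal law restricted to $[-a,a]$ has second moment at most $a^2/3$. Hence, uniformly in $s$,
$$m(s)/s\le E(Z^2;|Z|>t)+\pi(2+t^2/3)=\{5/6+o(1)\}\,\delta\qquad(\pi\to0).$$
So $\kappa':=\inf_s\{1-m(s)/s\}>\kappa$ for small $\pi$. The Fisher information of $Y$ is $\{1-m(s)/s\}/s$. For our error law this gives $sI(s)\ge\kappa's/(s+\eta)$, and thus $s_*\le\kappa\eta/(\kappa'-\kappa)$.

*The individual quantiles.* Put $\sigma^2=s_\tau+\eta$, and define $z$ by $P(Z>z)=\delta/(1-\pi)$. Then $\pi z^2\sim2\delta$ as $\pi\to0$. Fix $\pi$ so small that $\pi z^2>\delta+\pi$ as well.

By (2.3), $P(\sigma Z\notin[A_\tau,B_\tau])\le\delta/(1-\pi)$. Hence $[A_\tau,B_\tau]\supset[-\sigma z,\sigma z]$. Given $\xi=0$, Cauchy–Schwarz against $Z$ shows that $[r]_{A_\tau}^{B_\tau}$ has variance at least $\sigma^2\{1-2\delta/(1-\pi)\}$. Given $\xi\ne0$, its variance is at least that of $[r]_{-\sigma z}^{\sigma z}$, which is $\sigma^2z^2\{1-o(1)\}$ as $\sigma\to0$.

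The total variance is $\kappa s_\tau\le\kappa\sigma^2$. If $\sigma\to0$ along some sequence of pairs $(\tau,\eta)$, we would get $1-\delta\ge1-\pi-2\delta+\pi z^2$, a contradiction. So $\sigma$ is bounded away from zero, and all intervals $[A_\tau,B_\tau]$ contain a fixed interval $[-2a,2a]$.

*The combinations.* For small $\eta$, the $s_\tau$ are now uniformly bounded away from zero. The other constants in Lemma A.3 are also uniform. Indeed, the error variances are bounded, and $a_2$ remains continuous and positive at $\eta=0$.

Chain along $2^{-k}$-nets, and require the links at level $k$ to be at most a small multiple of $2^{-k/2}$. There are at most $C2^{Ck}$ such links. Šidák's inequality then shows that $E_1=\{\sup_k|Wu_{\tau_k}|\le a\}$ has probability at least $c_1>0$, uniformly over small $\eta$ and finite sets of levels.

On $E_1\cap\{|\varepsilon|\le a\}$, every affine combination $u$ satisfies $\kappa u=\varepsilon+Wu-\text{const}$. Conditioning on the Gaussian variables gives
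$$\kappa^2\|u\|^2\ge c_1\,P(|\varepsilon|\le a)\operatorname{Var}(\varepsilon\mid|\varepsilon|\le a).$$
The contaminating component keeps the right side bounded away from zero. $\square$

### A.3 Composite Objectives and Double Composites

**Proof of Theorem 4.2.** For a calibrated loss, (2.1) gives
$$\int\{\psi-\ell_s/I(s)\}^2f_s=s/\kappa-1/I(s).$$
Hence $s\ge s_*$. If the risks of a sequence of losses tend to $s_*$, their nondecreasing scores converge locally in $L^2$ to $\ell_{s_*}/I(s_*)$. So $f_{s_*}$ is log-concave.

Conversely, suppose $f_{s_*}$ is log-concave, and take $s>s_*$. Then $f_s$ is log-concave, and the slope of $\ell_s/I(s)$ lies between $0$ and $1/\{sI(s)\}<1/\kappa$. Truncate this function at a high level and renormalize. The result is a bounded $\psi$ with $E\psi'(\varepsilon+\sqrt sZ)=1$, $\kappa\sup\psi'<1$ and $F(s)<s$.

Let $s'\in(0,s)$ be the least fixed point of $F$. Then $P_{s-s'}\psi$ satisfies the conditions of Example 3 at $s'$. Thus $s_C\le s'<s$. $\square$

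**Proof of Theorem 4.3.**

*Step 1: a convex starting point.* Let $\psi_0(x)=c_0H\arctan(x/H)$ with $H=H_0\sqrt{s_0}$. Choose $c_0$ so that $E\psi_0'(\varepsilon+\sqrt{s_0}Z)=1$. As $s_0\to\infty$ and then $H_0\to\infty$, both $c_0$ and $E\psi_0^2(\varepsilon+\sqrt{s_0}Z)/s_0$ tend to one. We may therefore assume
$$s_0>s_*+\delta,\qquad \kappa\sup\psi_0'<1,\qquad \kappa E\psi_0^2(\varepsilon+\sqrt{s_0}Z)<s_0 .$$
Let $\mathcal P$ consist of the functions $\psi_0+\varphi$ with real $\varphi\in C_c^\infty$ and $E\varphi'(\varepsilon+\sqrt{s_0}Z)=0$. Write $F_\psi$ for the function in (A.1) with $s=s_0$.

*Step 2: a path to a nearly efficient score.* For $0<q\le s_0$, the space $P_{s_0-q}C_c^\infty$ is dense in $L^2(f_q)$. Indeed, a function $h$ orthogonal to it has $P_{s_0-q}(hf_q)=0$, and so $h=0$. Moreover,
$$\int(P_{s_0-q}\psi)\,\ell_qf_q=E\psi'(\varepsilon+\sqrt{s_0}Z).$$
Thus $P_{s_0-q}\mathcal P$ is dense in the hyperplane $\{h:\int h\ell_qf_q=1\}$. It follows that
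$$\inf_{\psi\in\mathcal P}F_\psi(q)=\kappa/I(q)<q\qquad(s_*<q\le s_0).$$

The relatively open sets $\{q:F_\psi(q)<q\}$ therefore cover the interval $[s_*+\delta,s_0]$. By connectedness, there are $\psi_0,\psi_1,\dots,\psi_d\in\mathcal P$ such that consecutive sets intersect and the last set contains $s_*+\delta$. For $\theta\in\mathbb C^d$, put
$$\psi_\theta=\psi_0+\sum_i\theta_i(\psi_i-\psi_0),\qquad \mathcal D=\{\theta:F_{\psi_\theta}(q)<q\text{ for some }q\in(0,s_0]\}.$$
The set $\mathcal D$ is open. Since $F_\psi(q)$ is convex in $\psi$, it contains a real polygonal path from $0$ to the point $\theta^*=(0,\dots,0,1)$ that represents $\psi_d$.

*Step 3: analyticity.* Lemma A.1 defines $u(\theta)$ on $\mathcal D$, with $\kappa\|u(\theta)\|^2\le s_0$ and $\kappa\|u(\theta^*)\|^2\le s_*+\delta$.

Suppose the iterate $u_j(\theta)$ is holomorphic. Then the partial sums defining $u_{j+1}(\theta)$ are holomorphic, uniformly bounded in $L^2$, and pointwise convergent. By Vitali's theorem $u_{j+1}$ is holomorphic. A second application shows that the limit $u$ is holomorphic on $\mathcal D$.

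For real $\theta$ near zero, $\psi_\theta'>0$ and $\kappa\sup\psi_\theta'<1$, because the perturbations have compact support. Put $s_\theta=\kappa\|u(\theta)\|^2$. Then $P_{s_0-s_\theta}\psi_\theta$ satisfies the conditions of Example 3 at $s_\theta$. It yields a smooth convex loss whose representing variable is $u(\theta)$.

*Step 4: extrapolation.* Approximate the polygonal path by a real polynomial path $\gamma:[0,1]\to\mathcal D$ with the same endpoints. Then $\gamma$ maps some open rectangle around $[0,1]$, symmetric about the real axis, into $\mathcal D$.

Let $\chi$ map the unit disc conformally onto this rectangle, with $\chi(0)=0$ and $\chi'(0)>0$. It is real on the real axis, and $\chi(z_1)=1$ for some $z_1\in(0,1)$. Set
$$\theta(t)=\gamma(\chi(z_1(1-t))),\qquad v(t)=u(\theta(t)).$$
The function $v$ is bounded and holomorphic on $|t-1|<1/z_1$, and $v(0)=u(\theta^*)$.

Fix $1<\varrho<1/z_1$. Choose $\eta$ so small that Step 3 supplies a loss $\rho^{(t)}$ for every $t\in[1,1+\eta]$, and that $\vartheta=(1+\eta)/(\varrho-\eta)$ lies in $(0,1)$. For the weights $w_k$ in (4.1), Hermite's remainder formula gives
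$$v(0)-\sum_kw_kv(t_k)=\frac1{2\pi i}\oint_{|z-1|=\varrho}\frac{v(z)}z\prod_k\frac{-t_k}{z-t_k}\,dz .$$
The right side has norm $O(\vartheta^m)$. The weights sum to one, so by Proposition 2.1 the risk of (4.1) is
$$\kappa\Big\|\sum_kw_kv(t_k)\Big\|^2\le s_*+\delta+C\vartheta^m .$$
For the last assertion, take rational $t_k$ and approximate each of the $m$ losses as in Example 3. $\square$

### A.4 Adaptation and Minimaxity

**Proof of Theorem 4.4(1).** Given the training data, the mean of (3.2) for a candidate $\tilde\beta$ is
$$E_\omega\{|\hat f(\omega)|^2e^{-R(\tilde\beta)\omega^2}\},\qquad\omega\sim N(0,2),$$
where $\hat f$ is the characteristic function of $\varepsilon$. This is a fixed, strictly decreasing function of $R(\tilde\beta)$. By Hoeffding's inequality, the deviations from these means are $O_p\{(\log n/N)^{1/2}\}$ uniformly over the $n$ candidates.

By Theorem 4.3, the list eventually contains a candidate with risk below $s_*+\delta/2$. With probability tending to one, it beats every candidate with $R>s_*+\delta$. None of these bounds depends on $\beta$ or $\Sigma$. $\square$

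**Proof of Theorem 4.4(2).** By equivariance take $\Sigma=I/n$. Give $\beta$ the prior $N(0,VI)$. We use the pinning idea of Montanari (2008), followed by a localized Cramér–Rao inequality.

*Step 1: pinning.* Add $N=\lfloor\sqrt n\rfloor$ further observations. Let $\mathcal F_{k,l}$ be generated by all covariates, $\beta_1,\dots,\beta_k$ and $Y_1,\dots,Y_l$. Write $m_{k,l}$ and $\Gamma_{k,l}$ for the posterior mean and covariance, and put $S_{k,l}=(pV-|m_{k,l}|^2)/n$.

The means form a martingale in each index, with $E|m_{k,l}|^2\le pV$. Average over $0\le k<N$ and $n<l\le n+N$. This yields a pair $(k,l)$ for which the $m_{k',l'}$, with $k\le k'\le k+2$ and $l-1\le l'\le l$, differ by $O(\sqrt n)$ in mean square. The corresponding $S_{k',l'}$ equal $S:=S_{k,l}$ up to $o_p(1)$.

Take one of these $\sigma$-fields with $k'\le k+1$, and drop its indices. Let $m^{+j}$ be the posterior mean after $\beta_j$ is also revealed. By Cauchy–Schwarz,
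$$\sum_i\Gamma_{ij}^2\le\Gamma_{jj}\,E(|m^{+j}-m|^2\mid\mathcal F).$$
Also $\max_j\Gamma_{jj}\le E(\max_j\beta_j^2\mid\mathcal F)=O_p(\log n)$. Exchangeability of the unrevealed coordinates gives $\|\Gamma\|_F^2=O_p(n^{3/2}\log n)=o_p(n^2)$.

Thus $m^T(\beta-m)=o_p(n)$. Since $|\beta|^2/p\to V$, two independent posterior draws $\beta,\beta'$ satisfy
$$|\beta-m|^2/n=S+o_p(1),\qquad(\beta-m)^T(\beta'-m)/n=o_p(1). \tag{A.6}$$
For any estimator $\tilde\beta$, the component of $\beta-m_{k,l}$ along $\tilde\beta-m_{k,l}$ has conditional variance at most $\|\Gamma_{k,l}\|_F=o_p(n)$. Hence
$$R(\tilde\beta)\ge S-o_p(1). \tag{A.7}$$
Pass to a subsequence along which $S$ converges in law to some $S_\infty\ge0$.

*Step 2: one coordinate.* Let $j=k+1$, and let $x$ be column $j$ of the first $l$ rows. Put $Y^-=(Y_1,\dots,Y_l)^T-x\beta_j$. Let $\sigma$ be minus the gradient of the log-density of $Y^-$, given the other columns and $\beta_1,\dots,\beta_k$.

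Given $\mathcal F_{k,l}$, the posterior score of $\beta_j$ is $\Lambda=\beta_j/V-x^T\sigma$. With $\Gamma=\Gamma_{k,l}$, the Cramér–Rao inequality gives $\Gamma_{jj}E(\Lambda^2\mid\mathcal F_{k,l})\ge1$. So for bounded Lipschitz $\chi\ge0$,
$$\{E\chi(S)\}^2\le E\{\chi(S)\Gamma_{jj}\}\,E\{\chi(S)\Lambda^2\}. \tag{A.8}$$
By exchangeability and (A.6), the first factor tends to $E\{\chi(S_\infty)S_\infty\}/\kappa$. Here we use that $|\beta-m|^2/n$ is bounded in $L^2$.

Condition now on $Y^-$, the other columns and $\beta_1,\dots,\beta_k$. Then $\Lambda\sim N(0,V^{-1}+|\sigma|^2/n)$, and $S_{k+1,l}+\beta_j^2/n=S+o_p(1)$ is fixed. Each $\sigma_i$ is a conditional expectation of $-f'(\varepsilon_i)/f(\varepsilon_i)$, so $\sigma_i^2$ and $\Lambda^2$ are uniformly integrable. Exchangeability of the rows gives
$$E\{\chi(S)\Lambda^2\}=E\{\chi(S_{k+1,l-1})(V^{-1}+\sigma_l^2)\}+o(1).$$

*Step 3: one observation.* The variable $\sigma_l$ is the score of $Y_l$ given $\mathcal F_{k+1,l-1}$. Its conditional second moment is the Fisher information of $f*\mu_n$, where $\mu_n$ is the conditional law of $x_l^T(\beta-m_{k+1,l-1})$.

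The vector $x_l$ is independent of this posterior. Expand the square using two posterior draws, integrate over $x_l$, and apply (A.6). For every $\omega$ this gives
$$E\big|\hat\mu_n(\omega)-\exp\{-\omega^2(S_{k+1,l-1})_+/2\}\big|^2\to0 .$$

The Fisher information of $f*\mu$ is bounded and weakly continuous in $\mu$. To see this, note that $f*\mu$, $f'*\mu$ and $(f'^2/f)*\mu$ depend continuously on $\mu$ in $L^1$. Moreover $(f'*\mu)^2/(f*\mu)\le(f'^2/f)*\mu$, so generalized dominated convergence applies. The second factor in (A.8) therefore tends to $E[\chi(S_\infty)\{V^{-1}+I(S_\infty)\}]$.

Concentrate $\chi$ near a point $s$ in the support of $S_\infty$. Then (A.8) gives
$$s\{V^{-1}+I(s)\}\ge\kappa .$$
By (C2), $sI(s)$ is bounded away from $\kappa$ from below on $[0,s_*-\delta/2]$. For large $V$ it follows that $S_\infty\ge s_*-\delta/2$ almost surely. This holds for every subsequential limit. By (A.7), the prior average of $P_\beta\{R(\tilde\beta)\le s_*-\delta\}$ tends to zero. $\square$

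## REFERENCES

Bach, F. (2021), "On the effectiveness of Richardson extrapolation in data science", *SIAM J. Math. Data Sci.*, **3**, 1251–1277.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019), "Optimal errors and phase transitions in high-dimensional generalized linear models", *Proc. Natl. Acad. Sci.*, **116**, 5451–5460.

Bayati, M. and Montanari, A. (2011), "The dynamics of message passing on dense graphs, with applications to compressed sensing", *IEEE Trans. Inform. Theory*, **57**, 764–785.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013), "Optimal M-estimation in high-dimensional regression", *Proc. Natl. Acad. Sci.*, **110**, 14563–14568.

Bellec, P. C. and Koriyama, T. (2023), "Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators", arXiv:2312.13254.

Bickel, P. J. (1982), "On adaptive estimation", *Ann. Statist.*, **10**, 647–671.

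Bradic, J., Fan, J. and Wang, W. (2011), "Penalized composite quasi-likelihood for ultrahigh dimensional variable selection", *J. R. Statist. Soc.* B, **73**, 325–349.

Celentano, M. and Montanari, A. (2022), "Fundamental barriers to high-dimensional regression with convex penalties", *Ann. Statist.*, **50**, 170–196.

Donoho, D. and Montanari, A. (2016), "High dimensional robust M-estimation: asymptotic variance via approximate message passing", *Probab. Theory Related Fields*, **166**, 935–969.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013), "On robust regression with high-dimensional predictors", *Proc. Natl. Acad. Sci.*, **110**, 14557–14562.

Gerbelot, C. and Berthier, R. (2023), "Graph-based approximate message passing iterations", *Inf. Inference*, **12**, 2562–2628.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge Univ. Press.

Javanmard, A. and Montanari, A. (2013), "State evolution for general approximate message passing algorithms, with applications to spatial coupling", *Inf. Inference*, **2**, 115–144.

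Koenker, R. (1984), "A note on L-estimates for linear models", *Statist. Probab. Lett.*, **2**, 323–325.

Koenker, R. (2005), *Quantile Regression*, Cambridge Univ. Press.

Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024), "Precise asymptotics of bagging regularized M-estimators", arXiv:2409.15252.

Lin, L., Li, F., Wang, K. and Zhu, L. (2013), "Asymptotic composite estimation", arXiv preprint.

McKean, H. P. (1966), "Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas", *Arch. Rational Mech. Anal.*, **21**, 343–367.

Montanari, A. (2008), "Estimating random variables from random sparse observations", *Eur. Trans. Telecommun.*, **19**, 385–403.

Portnoy, S. and Koenker, R. (1989), "Adaptive L-estimation for linear models", *Ann. Statist.*, **17**, 362–381.

Steutel, F. W. and van Harn, K. (2004), *Infinite Divisibility of Probability Distributions on the Real Line*, Marcel Dekker.

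Tan, B., Yang, A. and Rush, C. (2026), "Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs", arXiv:2608.07432.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018), "Precise error analysis of regularized M-estimators in high dimensions", *IEEE Trans. Inform. Theory*, **64**, 5592–5628.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015), "Regularized linear regression: a precise analysis of the estimation error", *Proc. 28th Conference on Learning Theory*, 1683–1709.

Zhao, Z. and Xiao, Z. (2014), "Efficient regressions via optimally combining quantile information", *Econometric Theory*, **30**, 1272–1314.

Zhou, J., Claeskens, G. and Bradic, J. (2020), "Detangling robustness in high dimensions: composite versus model-averaged estimation", *Electron. J. Statist.*, **14**, 2551–2599.

Zou, H. and Yuan, M. (2008), "Composite quantile regression and the oracle model selection theory", *Ann. Statist.*, **36**, 1108–1126.
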